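# STRONG MONOTONICITY IS EQUIVALENT TO UNIFORM STABILITY OF THE P₂- AND GUS-PROPERTIES UNDER BLOCK-DIAGONAL EXTENSION

Claude

*Autonomous unpublished manuscript*

Parthasarathy, Sampangi Raman, and Sriparna (2002) proved that a strongly monotone linear transformation $L$ on the space $S^n$ of real symmetric matrices has the $P_2$-property, and asked about the converse. The converse is known to fail. We show that it holds when the property is required to be stable uniformly in the dimension, in the following sense. Call a linear transformation on $S^{kn}$ a $k$-fold extension of $L$ if it acts as $L$ on each block of a block-diagonal matrix. We prove that, in the Frobenius norm, the best margin with which a $k$-fold extension can have the $P_2$-property, or the GUS-property, converges as $k\to\infty$ to the modulus of strong monotonicity of $L$ (to zero if $L$ is not strongly monotone). Consequently, $L$ is strongly monotone if and only if it has extensions of all orders whose semidefinite linear complementarity problems have single-valued solution maps with a common Lipschitz constant. For transformations with a bounded number of bounded coefficient matrices, we show without assuming repeated blocks that a bounded Lipschitz constant forces strong monotonicity on matrices of bounded rank supported on a subspace of bounded codimension. We also compute the limiting margin for tensor ampliations on products of semidefinite cones.

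*MSC 2020 subject classification.* Primary: 90C33. Secondary: 90C31, 15A60, 30H10.

*Key words.* Semidefinite linear complementarity problem, strong monotonicity, $P_2$-property, GUS-property, Lipschitz constant, error bound.

## 1. Introduction.

Write $S^n$ for the real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a linear transformation $L$ on $S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for $X\in S^n$ with

$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0 .$$

In the ordinary linear complementarity problem (LCP), the $P$-matrices give unique solutions that depend Lipschitz continuously on the data vector, and they form a much larger class than the positive definite matrices; see Cottle et al. (1992). In search of a corresponding class for the SDLCP, Gowda and Song (2000) introduced the $P_2$-property and showed that it implies global unique solvability (GUS). Parthasarathy et al. (2002) proved that strong monotonicity implies $P_2$. They obtained the converse for Lyapunov transformations, and for $M_A(X)=AXA^T$ with $A$ symmetric, and asked whether it holds in general.

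Gowda et al. (2003) proved the converse for self-adjoint transformations and normal Stein transformations. Their results on $M_A$ show that it fails in general. Balaji et al. (2005) showed that a Lyapunov transformation whose problems are all solvable has a Lipschitzian solution map exactly when it is strongly monotone. Local stability has been characterized by Pang et al. (2003) and, recently, by Ma and Sun (2025). All of this work concerns a fixed dimension. To our knowledge, strong monotonicity has been shown to be necessary only within special classes of transformations.

We prove a converse that applies to every linear transformation. It concerns a basic feature of $P$-matrices: a direct sum of $k$ copies of a $P$-matrix is a $P$-matrix, and its solution map has the same Euclidean Lipschitz constant. To form $k$ copies of $L$ within one semidefinite cone, we let $L$ act on each diagonal block and allow any linear action at all on the off-diagonal part. Let $\rho(\widetilde L)$ be the distance from such an extension $\widetilde L$ to the transformations without the GUS-property, in the operator norm induced by the Frobenius norm. This distance is also the reciprocal of the Lipschitz constant of the solution map. Our main result, Theorem 5, is

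$$\lim_{k\to\infty}\ \sup_{\widetilde L}\ \rho(\widetilde L)=\max\Big\{0,\ \min_{\|X\|=1}\langle L(X),X\rangle\Big\},$$

and the same holds with $P_2$ in place of GUS. Thus no hypothesis weaker than strong monotonicity gives a Lipschitz constant, or a natural-residual error bound, that survives repetition of blocks. Theorem 6 gives a version without repeated blocks. Theorem 7 treats products of cones, the setting of the Cartesian $P$-property of Chen and Qi (2006).

The proofs rest on Theorem 4, an approximation theorem for pairs of symmetric matrices. When $\operatorname{tr}(XY)\le0$, we use conformal maps to compare the eigenvalues of $XY$ with a matrix whose eigenvalues are real and nonpositive. The comparison involves unequal weights, which we equalize by tensoring with $\operatorname{diag}(j^{-1/2})$. This last device, and the counting inequality behind it, are due to van Dam and Hayden (2003), who used them to "embezzle" quantum entanglement. A prototype for the comparison is the Volterra operator, a quasinilpotent rank-one perturbation of a skew-adjoint operator with eigenvalues of order $1/j$; see Gohberg and Krein (1970).

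### 1.1. Preliminaries.

For real or complex matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the spectral norm. Transformations carry the operator norm induced by $\|\cdot\|$. We write $X\succeq0$ ($X\succ0$) if $X$ is symmetric and positive semidefinite (definite). A possibly nonsymmetric real matrix $A$ is positive definite if $A+A^T\succ0$. The nonexpansive projection onto the semidefinite cone is denoted by $\Pi$, and $t_+=\max\{t,0\}$. If $H=\operatorname{diag}(h_1,\dots,h_k)$, then $H\otimes X=h_1X\oplus\dots\oplus h_kX$.

We use the following standard facts. For (2) and (3), see Duren (1970, Chapters 2 and 3). Here $\sigma$ is normalized arc length on the unit circle, and $\mathcal H^1$ is the Hardy space of the disc.

(1) The map $\kappa(A+\mathrm iB)=\begin{bmatrix}A&-B\\B&A\end{bmatrix}$ from complex to real matrices preserves sums and products, sends adjoints to transposes, preserves positive definiteness, and multiplies $\|\cdot\|$ by $\sqrt2$.

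(2) If $h\in\mathcal H^1$, then $\int h\,d\sigma=h(0)$, and $h$ is a limit in $L^1(\sigma)$ of polynomials $p$ with $p(0)=h(0)$.

(3) A conformal map $\Phi$ of the disc onto the interior of a triangle extends to a homeomorphism of the closures, and $\Phi'\in\mathcal H^1$. The function $\theta\mapsto\Phi(e^{\mathrm i\theta})$ is absolutely continuous, with derivative $\mathrm ie^{\mathrm i\theta}\Phi'(e^{\mathrm i\theta})$ almost everywhere.

**Definition 1.** A linear transformation $L$ on $S^n$

(1) has the *GUS-property* if SDLCP$(L,Q)$ has exactly one solution $X(Q)$ for every $Q$;

(2) has the *$P_2$-property* if $X\succeq0$, $Y\succeq0$, and $(X-Y)L(X-Y)(X+Y)\preceq0$ imply $X=Y$;

(3) is *strongly monotone* if $m(L):=\min_{\|X\|=1}\langle L(X),X\rangle$ is positive.

**Definition 2.** The *margin* $\rho(L)$ is the infimum of $\|E\|$ over linear $E$ such that $L+E$ lacks the GUS-property. The margin $\rho_2(L)$ is defined in the same way for the $P_2$-property. We write $\ell(L)$ for the least Lipschitz constant of $Q\mapsto X(Q)$, with $\ell(L)=\infty$ if $L$ lacks the GUS-property or there is no such constant.

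**Definition 3.** A *$k$-fold extension* of $L$ is a linear transformation $\widetilde L$ on $S^{kn}$ such that

$$\widetilde L(X_1\oplus\dots\oplus X_k)=L(X_1)\oplus\dots\oplus L(X_k)\qquad\text{for all }X_1,\dots,X_k\in S^n .$$

The set of these extensions is denoted by $\mathcal E_k(L)$. No bound on $\|\widetilde L\|$ is imposed.

**Theorem 1** (Gowda and Song 2000). *The $P_2$-property implies the GUS-property. Moreover, $L$ has the GUS-property as soon as SDLCP$(L,Q)$ has at most one solution for every $Q$.*

**Theorem 2** (Parthasarathy et al. 2002). *Strongly monotone transformations have the $P_2$-property.*

**Theorem 3** (Gowda et al. 2003, Bhimasankaram et al. 2013). *For $M_A(X)=AXA^T$, each of the $P_2$- and GUS-properties holds if and only if $A$ or $-A$ is positive definite.*

In Example 2 of Parthasarathy et al. (2002), the triple product in Definition 1(2) is not required to be symmetric. Theorems 1 and 2 hold under that reading too, and therefore so do our results on $\rho_2$. Theorem 3 refers to the symmetric reading.

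## 2. Main results.

We begin with an example showing that the $P_2$-property does not imply monotonicity, even when the Lipschitz constant is small and the dimension is large.

**Example 1.** Let $n$ be even, let $P$ be an orthogonal projection of rank $n/2$, and put

$$L(X)=X+\tfrac{12}{n}\operatorname{tr}(PX)\,I .$$

For $X_0=4P-3I$ we have $\|X_0\|^2=5n$ and $\langle L(X_0),X_0\rangle=-n$. Hence $L$ is not monotone.

To check $P_2$, suppose that $X,Y\succeq0$, $Z=X-Y\ne0$, and $ZL(Z)(X+Y)\preceq0$. Put $t=\frac{12}n\operatorname{tr}(PZ)$. If $u$ is an eigenvector of $Z$ with eigenvalue $\lambda\neq0$, then $u^T(X+Y)u>0$, so $\lambda(\lambda+t)\le0$. Thus $t\neq0$ and $tZ\preceq0$. This gives the contradiction $t^2=\frac{12}n\operatorname{tr}(P\,tZ)\le0$.

Finally, $X(Q)=\Pi(-Q-tI)$, where $t$ is the zero of

$$t\mapsto t-\tfrac{12}n\operatorname{tr}\big(P\,\Pi(-Q-tI)\big).$$

This function has slope at least one. Replacing $Q$ by $Q'$ therefore moves its zero by at most $12\|Q-Q'\|/\sqrt n$, and so $\ell(L)\le13$.

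Theorem 5 will show that, even for $n=2$, the Lipschitz constants of every sequence of $k$-fold extensions of this $L$ tend to infinity.

We first express the margin through the geometry of the cone. Call $(X,Y)$ a *complementary pair* if $X,Y\succeq0$ and $\langle X,Y\rangle=0$. Let $\mathcal D_n\subset S^n\times S^n$ be the set of differences of two complementary pairs. Part (ii) below is an elementary instance of the radius theorems of variational analysis; compare Dontchev et al. (2003).

**Lemma 1.** (i) *If $(X,Y)\in\mathcal D_n$, then $\langle X,Y\rangle\le0$, and $(UXU^T,UYU^T)\in\mathcal D_N$ for every $N\times n$ matrix $U$ with $U^TU=I$. Also, $(X,-WXW)\in\mathcal D_n$ for all $X\in S^n$ and $W\succ0$.*

(ii) *For every $L$,*

$$\rho(L)=\frac1{\ell(L)}=\inf\left\{\frac{\|L(X)-Y\|}{\|X\|}:(X,Y)\in\mathcal D_n,\ X\ne0\right\}.\tag{1}$$

(iii) $m(L)_+\le\rho_2(L)\le\rho(L)$.

**Proof.** (i) For complementary pairs $(X_1,Y_1)$ and $(X_2,Y_2)$,

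$$\langle X_1-X_2,Y_1-Y_2\rangle=-\langle X_1,Y_2\rangle-\langle X_2,Y_1\rangle\le0 .$$

The map $Z\mapsto UZU^T$ preserves complementary pairs. For the last assertion, put $Z=W^{1/2}XW^{1/2}$ and $Z_\pm=\Pi(\pm Z)$. The two pairs

$$(W^{-1/2}Z_\pm W^{-1/2},\ W^{1/2}Z_\mp W^{1/2})$$

are complementary, and their difference is $(X,-WXW)$.

(ii) A pair $(X_j,Y_j)$ is complementary exactly when $X_j$ solves SDLCP$(L,Q_j)$ with $Q_j=Y_j-L(X_j)$. If $(X,Y)$ is the difference of two such pairs, then $Q_1-Q_2=Y-L(X)$. By Theorem 1, $L$ therefore lacks the GUS-property exactly when $L(X)=Y$ for some $(X,Y)\in\mathcal D_n$ with $X\ne0$. These observations give the formula for $1/\ell(L)$.

They also show that $L+E$ lacks the GUS-property exactly when $E(X)=Y-L(X)$ for some such $(X,Y)$. For a given pair, the least norm of such an $E$ is $\|L(X)-Y\|/\|X\|$. This gives the formula for $\rho(L)$.

(iii) If $\|E\|<m(L)$, then $L+E$ is strongly monotone. Now apply Theorems 2 and 1. $\square$

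Let $\mathcal N$ be the set of complex square matrices whose eigenvalues all lie in $(-\infty,0]$.

**Lemma 2.** *Let $z_1,\dots,z_n$ be nonzero complex numbers, no two of which are real multiples of each other. Let $a\in\mathbb R^n_+$ be nonzero, with $\sum_i a_iz_i\in(-\infty,0]$. For every $\delta>0$ there are diagonal matrices $D_1,\dots,D_n$ with positive diagonal entries (order zero being allowed) and a matrix $S\in\mathcal N$ such that, with $D=\bigoplus_iD_i$,*

$$\big|\,\|D_i\|^2-a_i\big|\le\delta\quad(1\le i\le n),\qquad\Big\|\bigoplus_iz_iD_i-D^{-1}S\Big\|\le\delta .\tag{2}$$

**Proof.** If the conclusion holds for two vectors $a$, it holds for their sum: take direct sums and permute the indices. The polyhedral cone

$$\Big\{(a,t)\in\mathbb R^{n+1}_+:\ \sum_i a_iz_i+t=0\Big\}$$

is cut out by two real equations, so its extreme rays have at most three nonzero coordinates. We may thus assume that $(a,t)$ has at most three nonzero coordinates, where $t=-\sum_i a_iz_i$.

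We claim that there are $h\in\mathcal H^1$, a partition of the circle into arcs $I_i$ (empty when $a_i=0$), and a function $\varphi\ge0$ such that

$$h(0)=-t,\qquad h=z_i\varphi\ \text{ a.e. on }I_i,\qquad\int_{I_i}\varphi\,d\sigma=a_i .\tag{3}$$

If only one $a_i$ is positive, take $h$ to be the constant $-t$.

Suppose that exactly two are positive, say $a_1$ and $a_2$, labeled so that $\alpha=\arg(z_2/z_1)\in(0,\pi)$. Then $-t=a_1z_1+a_2z_2$ lies in the open sector $\{z_1u^{\alpha/\pi}:\operatorname{Im}u>0\}$. Choose a Möbius map $\mu$ of the disc onto the upper half-plane such that $h=z_1\mu^{\alpha/\pi}$ satisfies $h(0)=-t$. If $w_0$ is the pole of $\mu$, then $|h(w)|=O(|w-w_0|^{-\alpha/\pi})$. Since $\alpha<\pi$, we have $h\in\mathcal H^1$.

On the arcs where $\mu>0$ and $\mu<0$, the function $h$ is a positive multiple of $z_1$ and of $z_2$, respectively. The last condition in (3) follows from $\int h\,d\sigma=a_1z_1+a_2z_2$ and the real linear independence of $z_1,z_2$.

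If three are positive, then $t=0$. In a suitable order, the three numbers $a_iz_i$ are the sides of a nondegenerate triangle traversed counterclockwise. Let $\Phi$ map the disc conformally onto its interior, let $I_i$ be the arc sent to the side $a_iz_i$, and put $h(w)=2\pi\mathrm i\,w\Phi'(w)$. On the circle, $h=2\pi\,d\Phi/d\theta$, which gives (3). This proves the claim.

We now discretize. Let $z$ be the function equal to $z_i$ on $I_i$. Given $\eta>0$, choose a polynomial $p(w)=\sum_jp_jw^j$ with $p(0)=-t$ and $\int|p-h|\,d\sigma\le\eta$. Put

$$\psi=\eta+|p/z| .$$

The function $\psi$ is piecewise continuous, and $|\psi-\varphi|\le\eta+|p-h|/|z|$. Since $|p|\le|z|\psi$, we also have

$$\frac{|z\psi-p|^2}{\psi}\le2|z|\,|z\psi-p|\le2|z|\big(|z|\,|\psi-\varphi|+|h-p|\big).$$

Hence, for a constant $C$ depending only on the $z_i$,

$$\int|\psi-\varphi|\,d\sigma\le C\eta,\qquad\int\frac{|z\psi-p|^2}{\psi}\,d\sigma\le C\eta .\tag{4}$$

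Let $w$ run through the $N$th roots of unity, listed arc by arc, and put

$$\Omega=\operatorname{diag}(w),\qquad D_i=\operatorname{diag}\big(\sqrt{\psi(w)/N}\big)_{w\in I_i}.$$

The matrix $\Omega$ is unitarily similar to a cyclic permutation matrix. Replacing one of the ones in that matrix by zero and transforming back gives a nilpotent matrix $\Omega_0$ with $\|\Omega_0\|_{\rm op}\le1$ and $\|\Omega-\Omega_0\|=1$. By telescoping, $\|\Omega^j-\Omega_0^j\|\le j$. Therefore

$$\|p(\Omega)-p(\Omega_0)\|\le c_p:=\sum_jj|p_j| .$$

The only eigenvalue of $S=p(\Omega_0)/N$ is $-t/N$, so $S\in\mathcal N$. Since $\|D^{-1}\|_{\rm op}\le\sqrt{N/\eta}$,

$$\Big\|\bigoplus_iz_iD_i-D^{-1}S\Big\|\le\left(\frac1N\sum_w\frac{|z(w)\psi(w)-p(w)|^2}{\psi(w)}\right)^{1/2}+\frac{c_p}{\sqrt{\eta N}} .$$

As $N\to\infty$, the Riemann sum converges to the second integral in (4), and $\|D_i\|^2\to\int_{I_i}\psi\,d\sigma$. Taking $\eta$ small and then $N$ large gives (2). $\square$

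The weights $D_i$ in Lemma 2 depend on $i$. The next lemma replaces all of them by the single matrix

$$K_k=\operatorname{diag}(1,2^{-1/2},\dots,k^{-1/2}),\qquad\|K_k\|^2=\log k+O(1).$$

**Lemma 3.** *If $T\in\mathbb C^{n\times n}$ and $\operatorname{tr}T\in(-\infty,0]$, then*

$$e_k(T):=\inf_{S\in\mathcal N}\frac{\|T\otimes K_k-(I\otimes K_k)^{-1}S\|}{\|K_k\|}\longrightarrow0\qquad(k\to\infty).$$

**Proof.** Directly from the definition,

$$|e_k(T)-e_k(T')|\le\|T-T'\|,\qquad e_k(GTG^{-1})\le\|G\|_{\rm op}\|G^{-1}\|_{\rm op}\,e_k(T).$$

It therefore suffices to treat a dense set of admissible matrices, up to similarity. Triangularize $T$ and move its diagonal entries $z_i$ slightly so that their sum is strictly negative. On the affine space where the sum has this value, none of the real polynomials $\operatorname{Im}(z_i\bar z_j)$, $i\ne j$, vanishes identically. After a further small perturbation, the $z_i$ satisfy the hypothesis of Lemma 2. In particular they are distinct, so we may assume that $T=\operatorname{diag}(z_1,\dots,z_n)$.

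Fix $\delta\in(0,1)$. Apply Lemma 2 with $a=(1,\dots,1)$ and a sufficiently small tolerance. Then replace $D,S$ by $cD,c^2S$, where $c=1/\max_i\|D_i\|$. We obtain

$$1-\delta\le\|D_i\|^2\le1,\qquad\|F\|\le\delta,\qquad\text{where }F=\bigoplus_iz_iD_i-D^{-1}S .$$

Let $d$ be the largest order of a $D_i$, let $k\ge d$, and put $q=\lfloor k/d\rfloor$. List the diagonal entries of $D_i\otimes K_q$ in decreasing order and append zeros, to get $s_{i1}\ge\dots\ge s_{ik}\ge0$.

We now use the counting argument of van Dam and Hayden. For $s>0$, a diagonal entry $\beta$ of $D_i$ produces at most $\beta^2/s^2$ entries of $D_i\otimes K_q$ that are at least $s$. So there are at most $1/s^2$ such entries altogether. Taking $s=s_{ij}$ when this is positive, we find

$$s_{ij}^2\le1/j\qquad(1\le j\le k).\tag{5}$$

Apply the same reordering of indices and padding by zeros to $D\otimes K_q$, $F\otimes K_q$, and $S\otimes K_q^2$. Call the resulting matrices of order $nk$, respectively, $\Delta$, $F'$, and $S'$. Then

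$$\Delta=\operatorname{diag}(s_{ij}),\qquad S'\in\mathcal N,\qquad\|F'\|\le\delta\|K_k\|,\qquad(T\otimes I)\Delta^2-S'=\Delta F'.$$

By (5), $\|(I\otimes K_k)^{-1}\Delta\|_{\rm op}\le1$. Hence

$$\big\|(I\otimes K_k)^{-1}\big((T\otimes I)\Delta^2-S'\big)\big\|\le\delta\|K_k\| .$$

Using (5) once more,

$$\begin{aligned}\big\|T\otimes K_k-(I\otimes K_k)^{-1}(T\otimes I)\Delta^2\big\|^2&=\sum_i|z_i|^2\sum_{j=1}^kj\Big(\frac1j-s_{ij}^2\Big)^2\\&\le\sum_i|z_i|^2\sum_{j=1}^k\Big(\frac1j-s_{ij}^2\Big)\\&\le\|T\|^2\big(\|K_k\|^2-(1-\delta)\|K_q\|^2\big).\end{aligned}$$

Since $d$ is fixed, $\|K_q\|/\|K_k\|\to1$. Thus $\limsup_ke_k(T)\le\delta+\|T\|\sqrt\delta$, and $\delta$ was arbitrary. $\square$

Define the diagonal matrix

$$H_k=\frac{K_k\oplus K_k\oplus(-K_k)\oplus(-K_k)}{2\|K_k\|},$$

which has order $4k$ and norm one. By Lemma 1(i), every difference of complementary pairs satisfies $\langle X,Y\rangle\le0$. The next theorem shows that, after tensoring with $H_k$, this is asymptotically the only restriction.

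**Theorem 4.** *Let $X,Y\in S^n$, with $X$ invertible. Then*

$$\lim_{k\to\infty}\ \inf_{W\succ0}\ \big\|H_k\otimes Y+W(H_k\otimes X)W\big\|=\frac{\langle X,Y\rangle_+}{\|X\|}.\tag{6}$$

**Proof.** The inner product of $H_k\otimes Y+W(H_k\otimes X)W$ with $H_k\otimes X$ is at least $\langle X,Y\rangle$. By the Cauchy–Schwarz inequality, each infimum is at least the right side of (6).

For the opposite inequality, subtract $\langle X,Y\rangle_+X/\|X\|^2$ from $Y$. This changes each infimum by at most the right side of (6). It remains to show that the limit is zero when $\langle X,Y\rangle\le0$.

Apply Lemma 3 to $T=XY$. By triangularization, the matrices with distinct negative eigenvalues are dense in $\mathcal N$. So for each $k$ we can choose $S=-G\Lambda G^{-1}$, with $\Lambda$ positive diagonal, such that

$$\|XY\otimes K_k-(I\otimes K_k)^{-1}S\|=o(\|K_k\|).$$

Put $X'=X\otimes K_k$. Multiplying on the left by $X^{-1}\otimes I$ gives

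$$\|Y\otimes K_k-X'^{-1}S\|=o(\|K_k\|).$$

The matrices

$$R_1=X'^{-1}G\Lambda G^*X'^{-1},\qquad R_2=(GG^*)^{-1}$$

are Hermitian positive definite, and $R_1X'R_2=-X'^{-1}S$. Hence $E=Y\otimes K_k+R_1X'R_2$ has norm $o(\|K_k\|)$.

To return to real symmetric matrices, put $W_0=\kappa(R_1)\oplus\kappa(R_2)\succ0$. For $Z\in S^n$, write

$$\widehat Z=\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2\otimes Z\otimes K_k .$$

Since $\kappa(Z\otimes K_k)=I_2\otimes Z\otimes K_k$, we have

$$\widehat Y+W_0\widehat XW_0=\begin{bmatrix}0&\kappa(E)\\\kappa(E)^T&0\end{bmatrix},$$

and this matrix has norm $2\|E\|$. Diagonalizing the first tensor factor and interchanging the last two gives an orthogonal matrix $U$ with $U\widehat ZU^T=2\|K_k\|\,H_k\otimes Z$ for all $Z$. For $W=UW_0U^T$, the norm in (6) equals $\|E\|/\|K_k\|$, which tends to zero. $\square$

We can now prove the main result.

**Theorem 5.** *For every linear transformation $L$ on $S^n$,*

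$$\lim_{k\to\infty}\ \sup_{\widetilde L\in\mathcal E_k(L)}\rho_2(\widetilde L)=\lim_{k\to\infty}\ \sup_{\widetilde L\in\mathcal E_k(L)}\rho(\widetilde L)=m(L)_+ .$$

**Proof.** The extension that multiplies the off-diagonal blocks by $m(L)$ satisfies $m(\widetilde L)=m(L)$. By Lemma 1(iii), both suprema are at least $m(L)_+$, and the first is at most the second.

Let $X\in S^n$ be invertible with $\|X\|=1$. For $k\ge4$ put $q=\lfloor k/4\rfloor$, and for $W\succ0$ of order $4qn$ put

$$\widetilde X=(H_q\otimes X)\oplus0,\qquad\widetilde Y=\big(-W(H_q\otimes X)W\big)\oplus0 ,$$

where the zero blocks bring the order to $kn$. Then $\|\widetilde X\|=1$, and $(\widetilde X,\widetilde Y)\in\mathcal D_{kn}$ by Lemma 1(i).

The matrix $\widetilde X$ is block diagonal, so *every* $\widetilde L\in\mathcal E_k(L)$ maps it to $(H_q\otimes L(X))\oplus0$. By (1),

$$\sup_{\widetilde L\in\mathcal E_k(L)}\rho(\widetilde L)\le\inf_{W\succ0}\big\|H_q\otimes L(X)+W(H_q\otimes X)W\big\| .$$

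By Theorem 4, the right side tends to $\langle L(X),X\rangle_+$. Invertible matrices are dense in the unit sphere of $S^n$, so the infimum of this limit over $X$ is $m(L)_+$. $\square$

**Corollary 1.** *For a linear transformation $L$ on $S^n$, the following are equivalent.*

(i) *$L$ is strongly monotone.*

(ii) *There are $L_k\in\mathcal E_k(L)$, $k\ge1$, with $\inf_k\rho_2(L_k)>0$.*

(iii) *There are $L_k\in\mathcal E_k(L)$, $k\ge1$, with the GUS-property whose solution maps have a common Lipschitz constant.*

(iv) *There are $L_k\in\mathcal E_k(L)$, $k\ge1$, with the GUS-property and a constant $C$ such that their solution maps $X_k(\cdot)$ satisfy*

$$\|X-X_k(Q)\|\le C\,\big\|X-\Pi\big(X-L_k(X)-Q\big)\big\|\qquad\text{for all }k\text{ and all }X,Q\in S^{kn}.$$

**Proof.** Assume (i), and let $L_k$ multiply the off-diagonal blocks by $m(L)$. Then $m(L_k)=m(L)$ and $\|L_k\|=\|L\|$, so (ii) holds by Lemma 1(iii).

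Statement (iv) follows by the usual argument (see Facchinei and Pang 2003). If $R=X-\Pi(X-L_k(X)-Q)$, then $(X-R,\ L_k(X)+Q-R)$ is a complementary pair. With $Z=X-X_k(Q)$, Lemma 1(i) gives $\langle Z-R,L_k(Z)-R\rangle\le0$. Hence $m(L)\|Z\|\le(1+\|L\|)\|R\|$.

Lemma 1 gives (ii) $\Rightarrow$ (iii). For (iv) $\Rightarrow$ (iii), take $X=X_k(Q')$. Then $X=\Pi(X-L_k(X)-Q')$, so the right side of the error bound is at most $C\|Q-Q'\|$. Finally, (iii) $\Rightarrow$ (i) follows from (1) and Theorem 5. $\square$

Theorem 5 concerns stability. It does not say that the extensions lose uniqueness, and the next example shows that they need not.

**Example 2.** Let $A$ be the rotation of the plane through an angle $\theta\in[0,\pi/2)$, and put $A_k=I_k\otimes A$. Each $A_k$ is orthogonal, with symmetric part $(\cos\theta)I$. By Theorem 3, each $M_{A_k}$ has the $P_2$-property.

Now $M_{A_k}\in\mathcal E_k(M_A)$, and $M_{A_k}$ is an isometry with eigenvalues $1$ and $e^{\pm2\mathrm i\theta}$. Hence $m(M_{A_k})=\cos2\theta$. Lemma 1 and Theorem 5 give

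$$\lim_{k\to\infty}\ell(M_{A_k})=\begin{cases}1/\cos2\theta,&0\le\theta<\pi/4,\\ \infty,&\pi/4\le\theta<\pi/2 .\end{cases}$$

We next drop the assumption of repeated blocks. Consider transformations on $S^N$ of the form

$$L(X)=\sum_{i=1}^r\big(A_iXB_i^T+B_iXA_i^T\big),\qquad\|A_i\|_{\rm op}\le1,\quad\|B_i\|_{\rm op}\le1 .\tag{7}$$

Up to a positive factor, the Lyapunov transformations $AX+XA^T$, the Stein transformations $X-AXA^T$, and the transformations $M_A$ all have this form with $r\le2$.

**Theorem 6.** *For positive integers $r,s$ and for $\varepsilon>0$, there is an integer $c=c(r,s,\varepsilon)$, independent of $N$, with the following property. If $L$ has the form (7) and $\rho(L)\ge\varepsilon$, then there is a subspace $V\subset\mathbb R^N$ of codimension at most $c$ such that*

$$\langle L(X),X\rangle\ge(\rho(L)-\varepsilon)\|X\|^2$$

*for every $X\in S^N$ of rank at most $s$ whose range lies in $V$.*

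**Proof.** Put $n=(2r+1)s$ and $\delta=\varepsilon/(4r+4)$. For each $\nu\le n$, consider the compact set

$$\mathcal K_\nu=\{(X,Y)\in S^\nu\times S^\nu:\|X\|=1,\ \|Y\|\le2r\}.$$

Choose finitely many points of $\mathcal K_\nu$, all with $X$ invertible, such that every point of $\mathcal K_\nu$ is within $\delta$ of one of them in both coordinates. Let $M$ be the total number of points chosen. By Theorem 4, there is a $k$ such that each chosen point $(X,Y)$ admits $W\succ0$ with

$$\|H_k\otimes Y+W(H_k\otimes X)W\|\le\langle X,Y\rangle_++\delta .\tag{8}$$

Set $c=4kMn(2r+1)$, and suppose that the conclusion fails for some $L$. We choose successively $X_1,\dots,X_{4kM}$ of norm one and rank at most $s$, with

$$\langle L(X_j),X_j\rangle<\rho(L)-\varepsilon .$$

Given $X_j$, let $V_j$ be the span of its range and of the images of that range under all the $A_i$ and $B_i$. Then $\dim V_j\le n$, and $V_j$ contains the ranges of $X_j$ and $L(X_j)$. At step $j$, we require the range of $X_j$ to be orthogonal to $V_l$, $A_i^TV_l$, and $B_i^TV_l$ for all $i$ and all $l<j$. This confines it to a subspace of codimension at most $c$, so the choice is possible. The resulting subspaces $V_j$ are mutually orthogonal.

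Let the columns of $U_j$ be an orthonormal basis of $V_j$. Since $\|L\|\le2r$, each pair $(U_j^TX_jU_j,\ U_j^TL(X_j)U_j)$ belongs to some $\mathcal K_\nu$. By the pigeonhole principle, $4k$ of these pairs are within $\delta$ of the same chosen point $(X,Y)$. Renumber them $1,\dots,4k$, and note that

$$\langle X,Y\rangle_+\le\rho(L)-\varepsilon+(2r+1)\delta .\tag{9}$$

Write $H_k=\operatorname{diag}(h_j)$ and $U=[U_1\ \cdots\ U_{4k}]$. With $W$ as in (8), put

$$Z=\sum_{j=1}^{4k}h_jX_j,\qquad\widetilde X=U(H_k\otimes X)U^T,\qquad\widetilde Y=-UW(H_k\otimes X)WU^T .$$

Then $(\widetilde X,\widetilde Y)\in\mathcal D_N$ and $\|\widetilde X\|=1$. Since the $V_j$ are orthogonal and $\sum_j h_j^2=1$,

$$\|\widetilde X-Z\|\le\delta,\qquad\|L(Z)-U(H_k\otimes Y)U^T\|\le\delta .$$

Now (1), (8), and (9) give

$$\rho(L)\le\|L(\widetilde X)-\widetilde Y\|\le(2r+2)\delta+\langle X,Y\rangle_+\le\rho(L)-\varepsilon+(4r+3)\delta<\rho(L),$$

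a contradiction. $\square$

For $M_A$ with $A$ symmetric, Parthasarathy et al. (2002) showed that the GUS-property implies strong monotonicity. The next result is a counterpart for arbitrary $A$, with no restriction on the rank.

**Corollary 2.** *For every $C>0$ there is an integer $c'$, independent of $N$, with the following property. If $A\in\mathbb R^{N\times N}$, $\|A\|_{\rm op}\le1$, and $\ell(M_A)\le C$, then there is a subspace of codimension at most $c'$ such that $\langle M_A(X),X\rangle>0$ for all nonzero $X\in S^N$ with range in that subspace.*

**Proof.** By Theorem 3, we may assume that $A$ is positive definite. Let $A_s$ and $A_a$ be its symmetric and skew-symmetric parts, and let $G=A_s+\mathrm iA_a$. Then $G$ is Hermitian, and expanding both sides shows that

$$\langle M_A(X),X\rangle=\operatorname{tr}(GXGX)\qquad(X\in S^N).\tag{10}$$

Take $c$ and $V$ from Theorem 6, with $r=1$, $s=2$, and $\varepsilon=1/(2C)$.

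Suppose that $G$ has at least $c+2$ nonpositive eigenvalues. The span of the corresponding eigenvectors meets $V+\mathrm iV$ in complex dimension at least two. This intersection therefore contains $v\ne0$ with $v^TGv=v^TA_sv=0$. Since $A_s\succ0$, the vectors $v$ and $\bar v$ are linearly independent. Thus $X=vv^T+\bar v\bar v^T$ is real, has rank two, and has range in $V$. By (10),

$$\langle M_A(X),X\rangle=2(v^*Gv)(2v^*A_sv-v^*Gv)\le0 ,$$

contrary to the choice of $V$.

So $G$ has at most $c+1$ nonpositive eigenvalues. Let $V'$ be the real subspace orthogonal to the real and imaginary parts of the corresponding eigenvectors. Its codimension is at most $c'=2c+2$, and the Hermitian form of $G$ is positive definite on $V'+\mathrm iV'$. The conclusion follows from (10). $\square$

**Remark.** The rank restriction cannot be removed from Theorem 6 in general. By Hastings (2007), there is a fixed number of unitary matrices $U_j$, in every sufficiently large order, for which the average of the maps $Z\mapsto U_jZU_j^*$ is within $1/312$ of the orthogonal projection onto the scalar matrices. Let $\Psi$ be the average of the conjugations by the orthogonal matrices $\kappa(U_j)$ and $\kappa(\mathrm iU_j)$. Then

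$$\|\Psi(X)-(\operatorname{tr}X/n)I\|\le\|X\|/312\qquad(X\in S^n),$$

where $n$ is large and even.

With $P$ as in Example 1, the transformation $L'(X)=X+12\Psi(PXP)$ has the form (7), with $r$ independent of $n$. It is within $1/26$ of the transformation in that example. Hence $\rho(L')\ge1/26$, while

$$\langle L'(X_0),X_0\rangle\le\big(\tfrac1{26}-\tfrac15\big)\|X_0\|^2 .$$

Compressing $X_0$ to a subspace of codimension $c$ changes it by at most $6\sqrt c$ in norm, whereas $\|X_0\|=\sqrt{5n}$. For large $n$, the compressed matrix still violates monotonicity.

Finally, we turn to products of semidefinite cones, where a scaling of the factors enters the answer. Let

$$\mathbb M=\mathbb R^{n_1\times n_1}\times\dots\times\mathbb R^{n_p\times n_p},$$

with the Frobenius inner product. Let $\mathcal L:\mathbb M\to\mathbb M$ be linear and commute with componentwise transposition. The rule

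$$E\otimes X\mapsto E\otimes\mathcal L(X)\qquad(E\in\mathbb R^{k\times k},\ X\in\mathbb M),$$

with tensor products taken componentwise, extends linearly and restricts to a transformation $L_k$ on $S^{kn_1}\times\dots\times S^{kn_p}$. We call $L_k$ the $k$th *ampliation* of $\mathcal L$. For a transformation given by a formula such as (7), it is obtained by replacing each coefficient $A$ by $I_k\otimes A$.

Define $\rho$ and $\ell$ using the product cone. Formula (1) remains valid, with the product of the sets $\mathcal D_{kn_i}$ in place of $\mathcal D_n$. Its proof needs only that uniqueness for all $Q$ implies existence. To see this, note that uniqueness makes $Z\mapsto L_k(\Pi(Z))-\Pi(-Z)$ injective. By invariance of domain, the image of this map is an open cone containing zero, so the map is onto.

For $d\in\mathbb R^p_+$, put

$$\gamma(d)=\min_{X\in\mathbb M,\ \|X\|=1}\ \sum_{i=1}^p\big(2d_i\langle\mathcal L(X)_i,X_i\rangle-d_i^2\|X_i\|^2\big),\qquad\gamma^*=\sup_{d\in\mathbb R^p_+}\gamma(d)\ge0 .$$

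The convexity step in the next proof is modeled on the lossless S-procedure of Megretski and Treil (1993).

**Theorem 7.** *We have $\rho(L_k)^2\ge\gamma^*$ for every $k$, and $\rho(L_k)^2\to\gamma^*$. In particular, $\sup_k\ell(L_k)<\infty$ if and only if there are $d_1,\dots,d_p>0$ such that*

$$\sum_{i=1}^pd_i\langle\mathcal L(X)_i,X_i\rangle>0\qquad\text{for all nonzero }X\in\mathbb M .\tag{11}$$

**Proof.** Let $(X,Y)$ be a difference of complementary pairs for the $k$th product cone, and put $R=L_k(X)-Y$. Since $\langle X_i,Y_i\rangle\le0$,

$$\|R_i\|^2\ge2d_i\langle R_i,X_i\rangle-d_i^2\|X_i\|^2\ge2d_i\langle L_k(X)_i,X_i\rangle-d_i^2\|X_i\|^2 .$$

Sum over $i$, write $X=\sum_{u,v}E_{uv}\otimes X^{uv}$ with matrix units $E_{uv}$, and apply the definition of $\gamma(d)$ to each $X^{uv}$. This gives $\|R\|^2\ge\gamma(d)\|X\|^2$. By (1), $\rho(L_k)^2\ge\gamma^*$.

For the upper bound, let $\mathcal C\subset\mathbb R^{2p}$ be the convex hull of the vectors $(a,b)$ with

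$$a_i=\langle\mathcal L(X)_i,X_i\rangle,\qquad b_i=\|X_i\|^2,\qquad X\in\mathbb M,\quad\|X\|=1 .$$

The set $\mathcal C$ is compact, and $\gamma(d)=\min_{(a,b)\in\mathcal C}\sum_i(2d_ia_i-d_i^2b_i)$. The sum is linear in $(a,b)$ and concave in $d$. By the minimax theorem of Sion (1958), some $(a,b)\in\mathcal C$ satisfies

$$\gamma^*=\sup_{d\in\mathbb R^p_+}\sum_i(2d_ia_i-d_i^2b_i)=\sum_{i:\,b_i>0}\frac{(a_i)_+^2}{b_i}.$$

Here we used that $b_i=0$ forces $a_i=0$.

Absorbing the convex weights, choose $X^1,\dots,X^q\in\mathbb M$ with $a_i=\sum_l\langle\mathcal L(X^l)_i,X_i^l\rangle$ and $b_i=\sum_l\|X_i^l\|^2$. The element

$$X=\frac1{\sqrt2}\sum_{l=1}^q\big(E_{2l-1,2l}\otimes X^l+E_{2l,2l-1}\otimes(X^l)^T\big)$$

is symmetric and has norm one. It satisfies $\|X_i\|^2=b_i$ and $\langle L_{2q}(X)_i,X_i\rangle=a_i$.

Choose signs $\tau_i$ with $\tau_i\operatorname{tr}L_{2q}(X)_i\le0$, and put $X_i^\eta=X_i+\eta\tau_iI$. These matrices are invertible for small $\eta>0$. Apply Theorem 4 in each component, tensoring with $H_j$ for $j=\lfloor k/(8q)\rfloor$ and padding with zeros as in the proof of Theorem 5. By (1),

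$$\limsup_{k\to\infty}\rho(L_k)^2\le\frac1{\|X^\eta\|^2}\sum_{i=1}^p\frac{\langle L_{2q}(X^\eta)_i,X_i^\eta\rangle_+^2}{\|X_i^\eta\|^2}.$$

Let $\eta\to0$. If $b_i>0$, the $i$th term tends to $(a_i)_+^2/b_i$. If $b_i=0$, it tends to zero by the choice of $\tau_i$. Hence $\limsup_k\rho(L_k)^2\le\gamma^*$.

It follows that $\sup_k\ell(L_k)<\infty$ exactly when $\gamma(d)>0$ for some $d$. Such a $d$ satisfies (11), and taking $X$ with a single nonzero component shows that every $d_i$ is positive. Conversely, (11) gives $\gamma(td)>0$ for small $t>0$. $\square$

To summarize, the $P_2$- and GUS-properties of a single transformation are weaker than strong monotonicity, but their best Frobenius margins over $k$-fold extensions converge exactly to $m(L)_+$. For ampliations on products of cones, uniform stability is equivalent to the scaled strong monotonicity condition (11). We have not obtained a rate of convergence in Theorem 5, or an explicit value for the constant in Theorem 6. We leave open the following question: how fast must the Lipschitz constants of the $k$-fold extensions grow when $m(L)=0$, and how fast when $m(L)<0$?
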